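\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{\Large \sc Line and Star Queries for the Hamming Distance Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
{\em
A hidden binary $n$-vector is to be recovered from its Hamming distances to
$m$ query vectors fixed in advance. For each fixed $s\geq 1$, Vaishampayan
constructed query matrices that do this with $m/n$ tending to $1/(s+1)$. We
obtain the same ratios from a different matrix, whose correctness is a single
counting identity. The bits are placed on the points of a finite plane, and
subtracting one response from a sum of others displays all the bits at a point
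as the binary digits of an integer. No induction is needed. A choice of
parameters then gives the classical, asymptotically optimal bound
$m=(2+o(1))n/\log_2 n$. We also give a short proof, by induction, for
Vaishampayan's original matrices.
}

\section{Introduction}
\label{sec-intro}
An oracle holds a vector $x\in\{0,1\}^n$. Presented with a query
$y\in\{0,1\}^n$, the \emph{Hamming oracle} reports the number $d(x,y)$ of
coordinates where the two vectors disagree, and the \emph{overlap oracle}
reports the integer $x\cdot y=\sum_i x_iy_i$. We seek a short list of queries
whose responses identify every $x$. The whole list is chosen before any
response is seen.

The main result of Vaishampayan~\cite[Thms.~7 and 8]{V} is that, for every
$s\geq1$, an explicit family of binary matrices $Q_s(r)$ identifies $x$ with a
number of queries per bit that tends to $1/(s+1)$ as $r\to\infty$. Hence
arbitrarily few queries per bit suffice. The proof uses three inductions and
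the Graham--Sloane bound for constant weight codes, and a separate recursive
decoder is supplied. Under the name of coin weighing, the problem goes back to
the 1960s~\cite{SS,ER,Cantor}, and the optimal number of queries is known to be
$(2+o(1))n/\log_2 n$~\cite{ER,L64,CM}.

We give a direct construction whose proof of correctness
(Thm.~\ref{thm:main}) takes three sentences and is also its decoder. It yields
the ratios $1/(s+1)$ (Thm.~\ref{thm:ratio}) and, with no change to the queries
other than their parameters, the optimal leading term for all large $n$
(Thm.~\ref{thm:optimal}). These bounds are known; the contribution is the
proof. Since the theorems of~\cite{V} are worded for the particular matrices
$Q_s(r)$, we prove them in that form too (Thm.~\ref{thm:iterated}). No proof
below depends on a cited result.

Sec.~\ref{sec-prelim} fixes terminology, and Sec.~\ref{sec-earlier} reviews
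the earlier proofs and the ideas borrowed from them. The construction is in
Sec.~\ref{sec-alg}, its decoder in Sec.~\ref{sec-decoding}, and its query
ratios in Sec.~\ref{sec-achievable}. Sec.~\ref{sec-iter} treats $Q_s(r)$.
Examples and closing remarks occupy Secs.~\ref{sec-examples}
and~\ref{sec-conclusions}.

\section{Preliminaries}
\label{sec-prelim}
An overlap query asks for the sum of a subset of the bits. The Hamming oracle
can simulate $m$ such queries with $m+1$ of its own, because
\[
2\,x\cdot y=d(x,0)+d(y,0)-d(x,y).
\]
The extra query affects none of our limits, so we work with the overlap oracle.
Writing the queries as the rows of a binary matrix $Q$ of size $(m,n)$, we
receive the integer vector $Qx$.

\begin{definition}
A matrix $Q$ of size $(m,n)$ is \emph{uniquely identifying} (UI) if
$x\mapsto Qx$ is injective on $\{0,1\}^n$. Its \emph{query ratio} is $m/n$.
\end{definition}

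Taking differences shows that $Q$ is UI exactly when $Qv\neq0$ for all nonzero
$v\in\{-1,0,1\}^n$, which is the form used in~\cite{V}. A UI matrix remains UI
when columns are deleted.

\section{Relation to Earlier Constructions}
\label{sec-earlier}
Erd\H{o}s and R\'enyi~\cite{ER} proved that binary UI matrices require
$m\geq(2-o(1))n/\log_2n$. Random matrices reach this order with the larger
constant $\log_2 9$~\cite{ER,LY}. The constant $2$ was attained by
Lindstr\"om~\cite{L64,L65} and by Cantor and Mills~\cite{CM}.

The shortest earlier argument that we know is the doubling recursion
\[
D\longmapsto\begin{pmatrix}D&D&I\\ D&-D&0\end{pmatrix};
\]
see~\cite{CM,CW} and the account in~\cite[Sec.~1.1]{MS}. One shows by a parity
argument that each step preserves the UI property, solves a recurrence for the
size, and splits every signed row into two binary rows. The outcome is about
$4n/\log_2n$ queries at the lengths $n=(t+2)2^{t-1}$. Reaching the constant
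$2$, and reaching it at all lengths, takes further work. The constructions by
M\"obius functions~\cite{L71,JP} and by Fourier analysis~\cite{Bshouty} first
transform the responses into a triangular system, which is solved by back
substitution. Different equations carry different numbers of bits, and the
total is found from an estimate for sums of binary digits. The proof in
Sec.~\ref{sec-alg} needs none of these steps. Its queries are binary from the
outset, and it produces decoupled equations that carry $s+1$ bits each.

Three ingredients are borrowed. Reading several unknown bits from one binary
expansion is the device of Lindstr\"om~\cite{L65,L71}. Producing the
coefficient $2^j$ as a difference $CC^{tr}-E=2^jI$, with $C$ and $E$ binary, is
the central idea of~\cite{V}. Adding up the lines through a point is standard
in finite geometry and in majority logic decoding~\cite{Massey}, and the
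incidence matrices we use are those of Kautz--Singleton codes~\cite{KS}. What
we add is to set all the powers of two side by side on one point set, where
\cite{V} nests them. This removes the recursion, and a plane has few enough
lines to give the optimal constant. We are not aware of an earlier appearance
of this construction.

\section{A Direct Algebraic Construction}
\label{sec-alg}
Let $\F_q$ be the field with $q$ elements. For each $t\in\F_q$, the plane
$\F_q^2$ is partitioned into the $q$ \emph{lines of slope $t$}, namely
$\{(u,tu+b):u\in\F_q\}$ for $b\in\F_q$. Two lines of different slopes have
exactly one common point.

\begin{construction}
\label{con:main}
Take an integer $s\geq0$, a prime power $q\geq2^s$, and a set $P$ of $k$ points
of $\F_q^2$. Place $s+1$ unknown bits $x_0(p),\ldots,x_s(p)$ at each $p\in P$.
For a subset $S$ of the plane, write $x_j(S)=\sum_{p\in S\cap P}x_j(p)$.

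For $j=0,\ldots,s$, fix any $2^j$ slopes and call the lines with these slopes
\emph{$j$-lines}. The \emph{star} $S_j(p)$ is the union of the $2^j$ $j$-lines
through $p$, with $p$ itself removed. Ask for
\begin{enumerate}
\item[(i)] the line sum $x_j(L)$, for each $j$ and each $j$-line $L$;
\item[(ii)] the star sum $\sigma(p)=\sum_{j=0}^s x_j(S_j(p))$, for each
$p\in P$.
\end{enumerate}
\end{construction}

Each of these is a sum of distinct bits, hence one overlap query. The resulting
binary matrix $A$ has
\begin{equation}
m=k+(2^{s+1}-1)q \quad\text{rows and}\quad n=(s+1)k \quad\text{columns.}
\label{eqn:size}
\end{equation}

\begin{theorem}
\label{thm:main}
The matrix $A$ of Construction~\ref{con:main} is UI.
\end{theorem}
\begin{IEEEproof}
The $j$-lines through a point $p\in P$ cover $p$ exactly $2^j$ times and each
point of $S_j(p)$ exactly once. Summing over $j$ and subtracting the star sum
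therefore leaves
\begin{equation}
\Biggl(\,\sum_{j=0}^s\ \sum_{j\text{-lines }L\ni p}x_j(L)\Biggr)-\sigma(p)
=\sum_{j=0}^s2^jx_j(p).
\label{eqn:key}
\end{equation}
The left side is known from the responses, and its binary digits are the bits
at $p$.
\end{IEEEproof}

\section{Decoding Rule}
\label{sec-decoding}
To decode the bits at $p$, evaluate the left side of (\ref{eqn:key}) and write
it in base two. This uses $2^{s+1}-1$ line responses and one star response. No
previously decoded bit is involved, so the points can be handled in any order,
or in parallel. For fixed $s$, all of $x$ is recovered with $O(n)$ additions
and subtractions.

\section{Achievable Query Ratios}
\label{sec-achievable}
\begin{theorem}
\label{thm:ratio}
For fixed $s\geq0$ and $P=\F_q^2$, the query ratio of $A$ tends to $1/(s+1)$ as
$q\to\infty$. In particular, binary UI matrices with arbitrarily small query
ratio exist.
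\end{theorem}
\begin{IEEEproof}
Putting $k=q^2$ in (\ref{eqn:size}) gives
$\dfrac mn=\dfrac1{s+1}\Bigl(1+\dfrac{2^{s+1}-1}{q}\Bigr)$.
\end{IEEEproof}

Letting $s$ grow with $n$ gives the theorem of Lindstr\"om and of Cantor and
Mills, which matches the Erd\H{o}s--R\'enyi lower bound to leading order.

\begin{theorem}
\label{thm:optimal}
For every sufficiently large $n$, Construction~\ref{con:main} yields, after
deletion of surplus columns, a binary UI matrix of size $(m,n)$ with
\[
m\leq\left(2+O\!\left(\frac{\log\log n}{\log n}\right)\right)\frac{n}{\log_2n}.
\]
\end{theorem}
\begin{IEEEproof}
Put $\ell=\log_2n$, $s+1=\lfloor \ell/2-2\log_2\ell\rfloor$ and
$k=\lceil n/(s+1)\rceil$. Let $q$ be the power of two with
$\sqrt n\leq q<2\sqrt n$. For large $n$ we have $s\geq0$, $k\leq n\leq q^2$ and
$2^{s+1}\leq\sqrt n/\ell^2\leq q$. The construction thus applies to any $k$
points and has at least $n$ columns. By (\ref{eqn:size}),
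\[
m\leq\frac n{s+1}+1+\frac{2n}{\ell^2}
=\left(2+O\!\left(\frac{\log\ell}{\ell}\right)\right)\frac n\ell .
\]
\end{IEEEproof}

\section{The Iterated Construction}
\label{sec-iter}
This section is needed only for the statement about the particular matrices
of~\cite{V}, which are defined as follows. Fix $r\geq2$, let $Q_0(r)$ be the
identity matrix of order $\binom r2$, and for $s\geq1$ put
\[
Q_s(r)=\begin{pmatrix}Q_{s-1}(r)&C_s&E_s\\0&I&C_s^{tr}\end{pmatrix},
\qquad E_s=C_sC_s^{tr}-2^sI.
\]
Write $(m_s,n_s)$ for the size of $Q_s(r)$. The matrix $C_1$ lists the binary
words of length $r$ with two ones. For $s\geq2$, the $m_{s-1}$ rows of $C_s$
form a binary code of constant weight $2^s$ and minimum distance $2(2^s-1)$,
with the least possible length. In both cases two rows share at most one $1$,
so $E_s$ is binary.

The first half of the next proof condenses the argument of
\cite[Thms.~4--7]{V} into one induction. In the second half, the plane takes
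the place of the Graham--Sloane bound.

\begin{theorem}[Vaishampayan~\cite{V}]
\label{thm:iterated}
$Q_s(r)$ is UI for all $s\geq1$ and $r\geq2$. For fixed $s$, its query ratio
tends to $1/(s+1)$ as $r\to\infty$.
\end{theorem}
\begin{IEEEproof}
We show that a $\{-1,0,1\}$-vector $v$ with $Q_s(r)v\equiv0\pmod{2^{s+1}}$ is
zero. This is clear for $s=0$. For $s\geq1$, split $v=(x,y,z)$ along the block
columns. The upper block row minus $C_s$ times the lower one gives
\[
Q_{s-1}(r)x\equiv2^sz\pmod{2^{s+1}}.
\]
Reducing modulo $2^s$ gives $x=0$ by induction. Then the entries of $z$ are
even, so $z=0$, and the lower block row gives $y=0$.

For the ratio, let $c_j$ be the number of columns of $C_j$. We claim that
$c_j=O(\sqrt{m_{j-1}})$ for fixed $j$ as $r\to\infty$. This holds for $c_1=r$.
For $j\geq2$, take the power of two $q$ with
$\sqrt{m_{j-1}}\leq q<2\sqrt{m_{j-1}}$; it is at least $2^j$ when $r$ is large.
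Choose $m_{j-1}$ points of $\F_q^2$, two of them on a common $j$-line. Their
incidence vectors with the $j$-lines have weight $2^j$ and largest pairwise
overlap $1$, hence minimum distance $2(2^j-1)$. Thus $c_j\leq2^jq$, as claimed.
Since $m_j=m_{j-1}+c_j$, each $m_j/m_0$ tends to $1$. Since $n_j=n_{j-1}+m_j$
and $n_0=m_0$, we conclude that
\[
\frac{m_s}{n_s}=\frac{m_s}{m_0+\cdots+m_s}\longrightarrow\frac1{s+1}.
\]
\end{IEEEproof}

\section{Example Constructions}
\label{sec-examples}
\begin{example}
Take $q=5$, $s=1$ and $P=\F_5^2$, so that $A$ has size $(40,50)$. Let the
$0$-lines have slope $0$ and the $1$-lines have slopes $0$ and $1$. Suppose
that $x_0$ equals $1$ exactly at $(1,0)$ and $(3,0)$, and that $x_1$ equals $1$
exactly at $(0,0)$, $(2,0)$ and $(4,4)$. At $p=(0,0)$, each of the three line
queries returns $2$ and the star query returns $4$. The difference $6-4$ is
$10$ in base two, so $x_1(p)=1$ and $x_0(p)=0$.
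\end{example}

\begin{example}
With $P=\F_q^2$, the choice $q=32$, $s=2$ gives size $(1248,3072)$ and query
ratio $13/32$. The choice $q=256$, $s=4$ gives size $(73472,327680)$ and query
ratio below $0.225$. Neither requires a table of block designs.
\end{example}

The construction is not tuned for short lengths, where the line queries are a
substantial overhead. There the earlier matrices, such as the $(70,151)$ matrix
of~\cite{V}, use fewer queries.

\section{Conclusions}
\label{sec-conclusions}
One star query per point, together with a comparatively small number of line
queries, reveals $s+1$ bits per point through the identity (\ref{eqn:key}).
That identity accounts for unique identification and for decoding. Counting the
queries then gives both the ratios $1/(s+1)$ of~\cite{V} and the optimal
leading term $2n/\log_2n$. The constant $2$ has a geometric meaning here: a
plane with $k$ points has $\sqrt k$ slopes, so each point can carry about
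$\frac12\log_2k$ bits.

\end{document}
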